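# Data fusion with unknown weight functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Weakly aligned data sources improve the estimation of a smooth target parameter when the form of their misalignment is known. We determine how much auxiliary data can replace this knowledge. We observe $n$ draws from the target and $m$ draws from each of $k$ sources, where $k$ is at most, and $m$ at least, a positive power of $n$. The density ratios between the sources and the target belong to a common, unknown, smooth $r$-parameter family. The source parameters are sampled from a density that is positive around the target.

Let $K=k\min(1,m/n)$. We construct one estimator that attains the efficiency bound of an oracle who knows the family, without using its form, dimension or smoothness. It does so for analytic families when $K\ge(\log n)^{r+\varepsilon}$, and for $\alpha$-Hölder families, $\alpha>1$, when $K\ge n^{r/(2\alpha)+\varepsilon}$ and $m\ge n^{1/\alpha+\varepsilon}$. It requires a consistent estimate of the target-only gradient and, under covariate shift, rate conditions on nuisance estimators. The exponents are sharp. Below them, around any sufficiently regular family, no estimator improves on the target-only variance in the local minimax sense.

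## 1 Introduction

Data fusion uses samples from other populations to sharpen inference about a target population. Its general efficiency theory was first developed for aligned sources, which share conditional distributions with the target (Li and Luedtke, 2021; see also Graham, Carone and Rotnitzky, 2024). Such sources are often scarce. Building on selection bias models (Vardi, 1985; Qin, 1998; Gilbert, 2000), Li, Gilbert, Duan and Luedtke (2023) extended the theory to weakly aligned sources. Their conditional densities differ from the target's by a weight function that is specified up to a finite-dimensional parameter.

The difficulty is to specify that function. Li et al. (2023) show that a wrong choice causes bias, that a larger parametric class erodes the gain, and that a nonparametric class eliminates it. Procedures that first test whether a source can be pooled avoid the choice, but they are irregular (Yang et al., 2023). Yet the sites of a large network may differ through only a few latent features, even when nobody can say how those features act. Can the sources themselves supply the missing weight function, and how many are needed?

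We answer this question when the sources and the target lie in a common smooth $r$-parameter family and the sources surround the target. The family may be nonlinear, and it need not be contained in any finite-dimensional exponential tilt. The answer depends on the effective number of sources $K=k\min(1,m/n)$, where $n$ is the target sample size and each of the $k$ sources has size $m$.

Our main contributions are two matching theorems.

- Above an explicit threshold, a single estimator attains the efficiency bound of an oracle who knows the whole family, and its limit law is unaffected by local perturbations of the family (Theorem 3). Covariate shift is allowed under nuisance rate conditions.
- Below the threshold, around any family that is smooth and bounded away from zero, the sources give no first-order gain in the local minimax sense (Theorem 4).

For analytic families the threshold is about $(\log n)^r$ sources of the size of the target. We also give a check on the bias that needs no weak alignment. It applies without covariate shift, when the sources are large and the target is sampled like them (Proposition 5).

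The closest earlier work is that of Fithian and Ting (2017), who proposed learning an unknown smooth family from many samples. Their theory concerns parameters that shrink to a common value, and it yields a consistent score estimate and efficient two-sample tests. Estimating a target parameter requires more, because the family must be located to precision $o(n^{-1/2})$. Zhang and Chen (2021) estimate the basis of an exponential tilt from a fixed number of samples and prove consistency. With a known basis and a much larger auxiliary sample, Zhang and Chen (2023) obtain parametric efficiency. Chen (2026) studies that regime under a specified odds model. To our knowledge, neither the attainability of the oracle bound for an unknown nonlinear family nor its thresholds have been established.

Our construction uses several existing ideas:

- local principal components and local polynomials on manifolds (Aamari and Levrard, 2019; Feng, 2020);
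- synthetic controls (Abadie, Diamond and Hainmueller, 2010);
- norming sets (Jetter, Stöckler and Ward, 1999) and polar forms (Ramshaw, 1989);
- regularization of infinitely many moment conditions (Carrasco and Florens, 2000).

## 2 Notations and Assumptions

Let $[k]=\{1,\dots,k\}$ and let $Z=(X,Y)$ take values in a standard Borel space. The target distribution $Q$ has covariate law $\nu_0$ and conditional law $Q(dy\mid x)$. We wish to estimate a real parameter $\psi(Q)$. The aligned source $s=0$ supplies $n$ independent draws from $Q$, with empirical measure $\mathbb P_n$. Each source $s\in[k]$ supplies $m$ independent draws from

$$P_s(dx,dy)=\nu_s(dx)\,w_{\beta_s}(x,y)\,Q(dy\mid x),\qquad \int w_\beta(x,y)\,Q(dy\mid x)=1. \tag{1}$$

The covariate $X$ may be absent, in which case (1) describes the whole law of $Z$. Limits are taken as $n\to\infty$. Throughout, $k\le n^{C}$ and $m\ge n^{1/C}$ for some constant $C$. We call a map $\alpha$-Hölder if it has $\lceil\alpha\rceil-1$ bounded derivatives and the last is Hölder of order $\alpha-\lceil\alpha\rceil+1$.

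**Condition 1** *(Weak alignment of unknown form).* Model (1) holds for a compact parameter set $\mathcal B\subset\mathbb R^r$, $r\ge1$, with $0$ in its interior, and:

- **1a** *(Identifiability)* $\beta\mapsto w_\beta$ is continuous from $\mathcal B$ to $L^1(Q)$, and $w_\beta=1$ if and only if $\beta=0$.
- **1b** *(Smoothness)* Near $0$, the map $\beta\mapsto w_\beta\in L^2(Q)$ is either $\alpha$-Hölder with $\alpha>1$ or real analytic. The $r$ components of its derivative $\dot w$ at $0$ are linearly independent.
- **1c** *(The sources surround the target)* $\beta_1,\dots,\beta_k$ are independent draws from a density $p_{\mathcal B}$ that is bounded, and bounded away from zero near $0$.
- **1d** *(Overlap)* A known probability measure $\nu$ is equivalent to each of $\nu_0,\dots,\nu_k$, and the ratios $\rho_s=d\nu/d\nu_s$ are uniformly bounded.

The analyst does not know $w$, $r$, $\alpha$, $p_{\mathcal B}$ or the $\beta_s$. Condition 1 imposes no smoothness in $z$.

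**Example 2.1. Tilting by an unknown statistic.** Let $w_\beta\propto\exp\{\beta^\top T(z)\}$, where $T$ is unknown and bounded, with components that are linearly independent modulo functions of $x$. This family is analytic and satisfies 1a and 1b.

**Example 2.2. Binary outcomes with an unknown link.** Let $P_s(Y=1\mid x)=\pi(x;\beta_s)$. Suppose $\pi$ is bounded away from $0$ and $1$, and $\beta\mapsto\pi(\cdot\,;\beta)$ is an injective analytic map into $L^\infty(\nu_0)$ with derivative of rank $r$. Then 1a and 1b hold, whatever the link and the interactions between $x$ and $\beta$.

We start from an efficient estimator that uses only the aligned source.

**Condition 2** *(Target-only estimator).* There is $D\in L^2_0(Q)$ such that $\psi(Q_n)-\psi(Q)=E_{Q_n}D+o(n^{-1/2})$ whenever $\|dQ_n/dQ-1\|_\infty=O(n^{-1/2})$. An estimator $\hat\psi^{\mathcal A}$ based on the target sample satisfies $\hat\psi^{\mathcal A}-\psi(Q)=\mathbb P_nD+o_p(n^{-1/2})$ under $Q$.

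Our benchmark is an oracle who knows the set of conditional laws $\{w_\beta\, Q(dy\mid x):\beta\in\mathcal B\}$ and every $P_s$. The oracle does not know $\nu_0$, or which member of the set belongs to the target. Its tangent space is $L_0^2(\nu_0)\oplus\operatorname{span}(\dot w)$, whose orthogonal complement in $L^2_0(Q)$ is

$$\mathcal R=\{f\in L^2(Q):E_Q[f\mid X]=0,\ E_Q[f\dot w]=0\}.$$

Let $R$ be the projection of $D$ onto $\mathcal R$. The oracle's canonical gradient and the two variances of interest are

$$D^{\rm or}=D-R,\qquad \sigma^2_{\rm or}=E_Q[(D^{\rm or})^2]\le\sigma_{\mathcal A}^2=E_Q[D^2].$$

In Example 2.1 the oracle's model is a submodel of the model with known $T$. Hence no regular estimator with known weights has asymptotic variance below $\sigma_{\rm or}^2$, however much weakly aligned data it uses.

We state both main theorems over the same local alternatives. Fix a small $\varrho>0$ for which $\|w\|_*<\infty$, where $\|w\|_*$ is $\sup_{\mathcal B}\|w_\beta\|_{L^1(Q)}$ plus a smoothness norm. In the Hölder case this is the $L^2(Q)$-valued $\alpha$-Hölder norm on $[-\varrho,\varrho]^r$. In the analytic case it is the supremum of the $L^2(Q)$ norm of the holomorphic extension over the polydisc of radius $\varrho$.

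A *local perturbation* replaces $w$ in (1) by a family $w^n$ of densities with respect to the same $Q(dy\mid x)$. It replaces the target by a law $Q_n$ with conditional law $w_0^n\,Q(dy\mid x)$. We require

$$\|w^n-w\|_*\to0,\qquad \|dQ_n/dQ-1\|_\infty=O(n^{-1/2}).$$

The density $p_{\mathcal B}$ may also vary with $n$, provided that 1c holds uniformly. The unperturbed model is a special case.

To compare sources, fix a measurable map $\varphi$ from the sample space into the unit ball of a separable Hilbert space $\mathcal H$. We require that $\int\varphi\,d\varsigma\ne0$ for every nonzero finite signed measure $\varsigma$. One choice is $\varphi=(2^{-j}1_{A_j})_{j\ge1}\in\ell^2$, where $\{A_j\}$ is a countable algebra generating the $\sigma$-field. Let $\mu_s(x)=E_{P_s}[\varphi(Z)\mid x]$, with $P_0$ the law of the target sample, and let $\|\cdot\|_s$ be the norm of $L^2(\nu_s)$.

**Condition 3** *(Nuisance estimation).* Estimates $\hat\rho_s$, $\hat\mu_s$ and $\hat D$ are fitted on separate data. That is, given the fits and all $(\beta_s,\nu_s)$, the observations above are independent with the stated laws. The $\hat\rho_s$ and $\hat\mu_s$ are uniformly bounded, and:

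- **3a** $\max_{0\le s\le k}\|\hat\rho_s-\rho_s\|_s\|\hat\mu_s-\mu_s\|_s=o_p\{(n\log n)^{-1/2}\}$.
- **3b** $\|\hat\rho_0-\rho_0\|_0+\|\hat\mu_0-\mu_0\|_0=o_p(1/\log n)$ and $\|\hat D-D\|_{L^2(Q)}=o_p(1)$.

The separate data can be half of each auxiliary source and a vanishing fraction of the target. For $m\ge n$, Condition 3a is a uniform version of the usual product rate condition, with an extra logarithm. It holds automatically if the $\rho_s$ are known. If $X$ is absent, only the consistency of $\hat D$ is needed.

## 3 Methods

We subtract from $\hat\psi^{\mathcal A}$ a control variate that mimics $\mathbb P_nR$. It is enough to learn the shape of this control variate consistently, but its mean must be learned with error $o_p(n^{-1/2})$. The second requirement determines the thresholds.

Define the pseudo-observations and the embedded family

$$\xi_s(z)=\hat\rho_s(x)\{\varphi(z)-\hat\mu_s(x)\}+\int\hat\mu_s\,d\nu,\qquad \eta_n(\beta)=\iint\varphi\,w^n_\beta\,Q(dy\mid x)\,\nu(dx).$$

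Up to the product error in 3a, $\xi_s$ has mean $\eta_n(\beta_s)$, where $\beta_0=0$. If $X$ is absent, we take $\xi_s=\varphi$. Put

$$K=k\min(1,m/n),\qquad \ell=\log K,\qquad L=\lceil\log n\rceil,\qquad t=e^{-\sqrt\ell}.$$

Split each auxiliary source into blocks $l=0,\dots,L$ of size $\lfloor m/(L+1)\rfloor$. Split the target into a pilot block $0$ of size $\lceil n/\ell\rceil$ and a block $1$ containing the rest. Let $\bar\xi_{s,l}$ be the mean of $\xi_s$ over block $l$ of source $s$.

For a polynomial $p$ of degree at most $L$, its *polar form* $\tilde p(u_1,\dots,u_L)$ is the unique symmetric function that is affine in each argument and satisfies $\tilde p(u,\dots,u)=p(u)$. For a monomial of degree $q$, it is obtained by assigning the $q$ factors to distinct arguments and averaging over all assignments. If the $u_l$ are independent with common mean $u$, then $E\tilde p(u_1,\dots,u_L)=p(u)$. This removes the bias caused by noise in the positions of small sources.

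**Step 1: estimate the tangent space.** Let $I=\{s\in[k]:\|\bar\xi_{s,0}-\bar\xi_{0,0}\|\le t\}$ and

$$\Gamma=\frac1{|I|t^2}\sum_{s\in I}(\bar\xi_{s,0}-\bar\xi_{0,0})^{\otimes2}.$$

Let $\hat r$ be the number of eigenvalues of $\Gamma$ exceeding $1/\ell$. Let $V:\mathcal H\to\mathbb R^{\hat r}$ give the coordinates along corresponding orthonormal eigenvectors, and let $N=\mathrm{Id}-V^*V$.

**Step 2: build a synthetic source.** Set

$$J=L\lceil\ell\rceil,\qquad b=\ell^4K^{-1/\hat r}+L^2(m\wedge n)^{-1/2},\qquad h=bJ,\qquad u_{s,l}=V(\bar\xi_{s,l}-\bar\xi_{0,0})/h.$$

For $g$ in the grid $\mathcal G=J^{-1}\mathbb Z^{\hat r}\cap[-4/5,4/5]^{\hat r}$, let $I_g=\{s\in I:|u_{s,0}-g|_\infty\le1/J\}$ and

$$\Lambda_gp=\frac1{|I_g|}\sum_{s\in I_g}\tilde p(u_{s,1},\dots,u_{s,L}),\qquad y_g=\frac1{|I_g|L}\sum_{s\in I_g}\sum_{l=1}^L\bar\xi_{s,l}.$$

Choose weights $\lambda_g$ minimizing $\sum_g|\lambda_g|$ subject to

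$$\sum_g\lambda_g\Lambda_gp=p(0)\quad\text{for every polynomial $p$ of degree at most }L. \tag{2}$$

This is a linear program. Put $\hat\eta=\sum_g\lambda_gy_g$.

**Step 3: choose the control variate.** Let $\hat{\mathcal L}(v)$ be the empirical variance of $\hat D-\langle v,\xi_0\rangle$ in the pilot block. Let $\hat v$ minimize $\hat{\mathcal L}(v)+\|v\|^2/\ell$ over the range of $N$.

**Step 4: correct the target-only estimator.** Return

$$\hat\psi=\hat\psi^{\mathcal A}-\langle\hat v,\bar\xi_{0,1}-\hat\eta\rangle,\qquad\hat\sigma^2=\hat{\mathcal L}(\hat v).$$

If a step is undefined or infeasible, set $\hat v=0$.

**Condition 4** *(Enough sources).* For some $\varepsilon>0$ and all large $n$:

- in the Hölder case, $K\ge n^{r/(2\alpha)+\varepsilon}$ and $m\ge n^{1/\alpha+\varepsilon}$;
- in the analytic case, $K\ge(\log n)^{r+\varepsilon}$.

In the next three results, Conditions 1, 2 and 4 hold, and the data follow any local perturbation along which Condition 3 holds. The first lemma says that the synthetic source agrees with the target in the directions normal to the family.

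**Lemma 1** *(Accuracy of the synthetic source).* With probability tending to one, $\hat r=r$ and (2) is feasible. Moreover,

$$\|N\{\hat\eta-\eta_n(0)\}\|=o_p\{(n\ell)^{-1/2}\}.$$

The second says that these directions contain the entire efficiency gain.

**Lemma 2** *(Consistency of the control variate).* We have $\|\hat v\|=O_p(\ell^{1/2})$, $\operatorname{var}_Q(\langle\hat v,\xi_0\rangle-R)\to_p0$ and $\hat\sigma^2\to_p\sigma^2_{\rm or}$.

**Theorem 3** *(Oracle efficiency without the weight function).* Under Conditions 1, 2 and 4, and along every local perturbation satisfying Condition 3,

$$\hat\psi-\psi(Q_n)=(\mathbb P_n-Q_n)D^{\rm or}+o_p(n^{-1/2}).$$

Consequently $\sqrt n\{\hat\psi-\psi(Q_n)\}\to_d\mathcal N(0,\sigma^2_{\rm or})$. If $\sigma_{\rm or}>0$, Wald intervals based on $\hat\sigma$ have asymptotically nominal coverage.

The theorem does not rely on finding a source that is close enough to pool. When $k$ is a power of $\log n$, the nearest $\beta_s$ is at distance of order $k^{-1/r}$ from the target, which is far larger than $n^{-1/2}$.

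The converse shows that too few sources yield no part of the gain.

**Theorem 4** *(No gain below the threshold).* Suppose that Conditions 1 and 2 hold, the $\nu_s$ are nonrandom, and $w$ is bounded away from zero. Suppose also that, near $0$, both $p_{\mathcal B}$ and $\beta\mapsto w_\beta\in L^\infty(Q)$ are infinitely differentiable. Assume:

- in the Hölder case, for some $\varepsilon>0$ and each large $n$, either $K\le n^{r/(2\alpha)-\varepsilon}$ or $m\le n^{1/\alpha-\varepsilon}$;
- in the analytic case, $K=o\{(\log n)^r\}$.

Then, for every estimator sequence $\tilde\psi_n$ and every $\sigma^2<\sigma_{\mathcal A}^2$, there are a constant $M'$ and a local perturbation with $p_{\mathcal B}$ unchanged such that

$$\liminf_{n\to\infty}E\min\big[n\{\tilde\psi_n-\psi(Q_n)\}^2,\ M'\big]\ge\sigma^2.$$

The estimator in Theorem 4 may use $r$, $\alpha$, $p_{\mathcal B}$ and the unperturbed model. Table 1 summarizes the two theorems.

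| Smoothness | Variance $\sigma_{\rm or}^2$ is attained | Variance $\sigma_{\mathcal A}^2$ cannot be improved |
|---|---|---|
| $\alpha$-Hölder | $K\ge n^{r/(2\alpha)+\varepsilon}$ and $m\ge n^{1/\alpha+\varepsilon}$ | $K\le n^{r/(2\alpha)-\varepsilon}$ or $m\le n^{1/\alpha-\varepsilon}$ |
| Analytic | $K\ge(\log n)^{r+\varepsilon}$ | $K=o\{(\log n)^r\}$ |

*Table 1: The two regimes, under the conditions of Theorems 3 and 4 respectively.*

The Hölder thresholds have a common explanation. A bias of size $n^{-1/2}$ can be hidden in a window of width $n^{-1/(2\alpha)}$ around the target. To exclude it, the window must contain sources, and together they must hold more than $n$ observations. Each source must also be large enough to be located within the window.

Since smoothness may be in doubt, we also give a placebo check. It uses exchangeability across populations, as Tan and Zrnic (2026) do across tasks. Suppose $X$ is absent, fix an integer $H\ge1$, and withhold sources $1,\dots,H$.

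Using the remaining sources, run Steps 1–3 with each $s\in\{0,\dots,H\}$ in the role of the target. Use the same pilot size, and fit $\hat D$ by the same rule on the same amount of data. The conditional bias of the resulting correction is

$$B_s=\langle\hat v_s,E_{P_s}\varphi-\hat\eta_s\rangle.$$

For $s\in[H]$, obtain $\hat B_s$ by replacing $E_{P_s}\varphi$ with the mean of the unused observations of source $s$. *Accept* fusion if $\|\hat v_s\|\le\ell$ and $|\hat B_s|\le\tau_n:=\ell^{-1/4}n^{-1/2}$ for all $s\in[H]$. Otherwise report $\hat\psi^{\mathcal A}$.

**Proposition 5** *(A check that needs no weak alignment).* Suppose that $X$ is absent, $\ell\ge1$ and $m\ge2n\ell^4$. Let $Q,P_1,\dots,P_k$ be independent draws from an arbitrary law on distributions. Then

$$\Pr(\text{accept and }|B_0|>2\tau_n)\le\frac1{H+1}+H\ell^{-3/2}.$$

If Conditions 1–4 hold conditionally on almost every value of $Q$, then $\Pr(\text{accept})\to1$.

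This guarantee is an average over the draw of the target.

## 4 Illustration

Let $Q$ be the standard Cauchy law, let the sources be its translates with $\beta_s$ uniform on $[-1,1]$, and let $m=n$. The weight

$$w_\beta(y)=\frac{1+y^2}{1+(y-\beta)^2}$$

is analytic into $L^\infty(Q)$ and bounded away from zero. Let $\psi$ be the upper quartile. The sample quartile has $\sigma_{\mathcal A}^2=3\pi^2/4\approx7.40$. The Fisher information for location is $1/2$, so $\sigma^2_{\rm or}=2$.

With $(\log n)^{1+\varepsilon}$ sources, $\hat\psi$ achieves this 73% reduction in asymptotic variance. It is not told that the laws are Cauchy, or that they are translates of one another. With $o(\log n)$ sources, no reduction is possible uniformly over nearby analytic families. If validity is required over nearby $2$-Hölder families, the threshold rises to $n^{1/4}$ sources.

## 5 Discussion

Efficiency gains from weak alignment do not require the analyst to know the weight function. When enough sources share a smooth mechanism of misalignment, the existence of that mechanism suffices. With a fixed number of sources, Theorem 4 shows that even analyticity is insufficient, so some further structure is needed.

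Condition 1 is not uniformly weaker than the conditions of Li et al. (2023). They allow a different known weight for each source, and their sources need not surround the target. Our results also have three limits of scope.

- The critical windows between the two columns of Table 1 remain open.
- Condition 3a is demanding when the sources are small and their covariate laws are unknown.
- The tuning sequences were chosen for the asymptotic analysis, and we have not studied finite-sample performance.

## Appendix

### A Preliminaries

In Appendices A–C we fix a local perturbation. Constants $c,C>0$ do not depend on $n$, and $n$ is taken large. We write "whp" for "with probability tending to one". Let $\gamma=\min(\alpha-1,1)$ in the Hölder case and $\gamma=1$ in the analytic case.

**Tuning sequences.** Here $b$ and $h$ are evaluated at $\hat r=r$. In both cases of Condition 4, $(\log n)^{r+\varepsilon}\le K\le n^C$, so $L\le2K^{1/(r+\varepsilon)}$. Together with $m\ge n^{1/C}$, this gives, for every fixed $q>0$,

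$$\log L=O(\ell),\qquad \ell=O(L),\qquad h\le K^{-c},\qquad K^{-q}\ll t\ll\ell^{-q}. \tag{3}$$

In the Hölder case we also have $h\le CL^6\max(K^{-1/r},m^{-1/2},n^{-1/2})$. Since $\alpha>1$, it follows that $h^\alpha\le n^{-1/2-c}$.

**The embedding.** Let $\rho$ and $\mu$ be the versions of $\rho_0$ and $\mu_0$ under the unperturbed $Q$. They differ from those under $Q_n$ by $O(n^{-1/2})$ uniformly. The operator $Af=E_Q[\rho\varphi f]$ from $L^1(Q)$ to $\mathcal H$ is bounded. It is injective because $\rho>0$ and $\varphi$ determines signed measures.

We have $\eta_n(\beta)=Aw_\beta^n$. Its derivative at zero, $\dot\eta_n=A\dot w^n$, converges to the injective map $\dot\eta=A\dot w$. Hence

$$\|\eta_n(\beta)-\eta_n(0)-\dot\eta_n\beta\|\le C|\beta|^{1+\gamma}\ \text{ near }0,\qquad \|\eta_n(\beta)-\eta_n(0)\|\ge c|\beta|\ \text{ on }\mathcal B. \tag{4}$$

Near zero, the second bound follows from the first. Away from zero, it follows from 1a, compactness, and the uniform convergence of $\eta_n(\beta)$ to $Aw_\beta$.

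**Concentration.** We use Theorem 3.5 of Pinelis (1994). If $d_i$ are martingale differences in a separable Hilbert space and $\|d_i\|\le c_i$, then

$$\Pr\Big(\Big\|\sum_id_i\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_ic_i^2}\Big). \tag{5}$$

The $\xi_s$ are uniformly bounded. Given the fits and $(\beta_s,\nu_s)$, their means are $\eta_n(\beta_s)+e_s$, where

$$e_s=\int(\hat\rho_s-\rho_s)(\mu_s-\hat\mu_s)\,d\nu_s.$$

By 3a and (3), $\bar e:=\max_s\|e_s\|=o_p\{(n\ell)^{-1/2}\}$. The pilot mean therefore satisfies $\|\bar\xi_{0,0}-\eta_n(0)\|=O_p\{(\ell/n)^{1/2}\}$.

Let $\delta=C_0L(m\wedge n)^{-1/2}$ with $C_0$ large, so that $\delta=o(b)$. By (5) and a union bound over polynomially many blocks, whp

$$\bar e\le\delta\quad\text{and}\quad\|\bar\xi_{s,l}-\eta_n(\beta_s)\|\le\delta\ \text{ for the pilot and all auxiliary blocks.} \tag{6}$$

The next lemma shows that a grid spacing of order $1/L$ suffices for bounded weights. This is what produces the exponent $r$ in the analytic threshold.

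**Lemma S1** *(Stable polynomial reproduction).* Let $\mathcal G=J^{-1}\mathbb Z^r\cap[-4/5,4/5]^r$. Suppose each $\Lambda_g$ is an average of functionals $p\mapsto\tilde p(u_1,\dots,u_L)$ with all $|u_l-g|_\infty\le2/J$. If $J/L$ exceeds a constant depending only on $r$, then (2) has a solution with $\sum_g|\lambda_g|\le2$.

*Proof.* Let $W(u)=\prod_{i=1}^r\{1-(u^{(i)})^2\}^{3L}$. Take a nonzero $p$ of degree at most $L$, scaled so that $P=pW$ has maximum modulus $1$ on $[-1,1]^r$.

Any maximizer $u^*$ lies in $[-3/4,3/4]^r$. To see this, fix all coordinates but one. By the extremal property of Chebyshev polynomials, the maximum of $|p|$ on $[-1,1]$ is at most $4^L$ times its maximum on $[-1/2,1/2]$. The factor of $W$ in that coordinate is at most $(7/16)^{3L}$ outside $[-3/4,3/4]$, and at least $(3/4)^{3L}$ on $[-1/2,1/2]$. The claim follows because $4(7/12)^3<1$.

Fix $g\in\mathcal G$ and consider the complex polydisc of radius $1/(10L)$ around it. A univariate polynomial of degree at most $7L$ that is bounded by $1$ on $[-1,1]$ is bounded by $e^{7L|\operatorname{Im}\arccos z|}$ at $z$. On each disc, $|z|\le0.9$, so $|\operatorname{Im}\arccos z|\le3/(10L)$. Applying this to one coordinate at a time gives $|P|\le C$ on the polydisc.

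On the $i$th disc we also have $|1-z^2|\ge\{1-(g^{(i)})^2\}\{1-1/(2L)\}$. Thus $W(g)/|W|\le8^r$, and so $W(g)|p|\le C$ on the polydisc.

Write $p(g+u)=\sum_jc_ju^j$ in multi-index notation. Cauchy's inequalities give $W(g)|c_j|\le C(10L)^{|j|}$. Polar forms commute with translation. The polar form of $u^j$ is at most $(2/J)^{|j|}$ in modulus when all its arguments have sup norm at most $2/J$. Therefore

$$W(g)|\Lambda_gp-p(g)|\le C\sum_{j\ne0}(20L/J)^{|j|}\le CL/J.$$

Choose $g\in\mathcal G$ within $1/J$ of $u^*$. Cauchy's inequalities for $P$ give $|P(g)|\ge1-CL/J$. For $J/L$ large it follows that $|\Lambda_gp|\ge W(g)|\Lambda_gp|\ge1/2$.

Since $|p(0)|=|P(0)|\le1$, we have shown that $|p(0)|\le2\max_g|\Lambda_gp|$ for every $p$. The functional $(\Lambda_gp)_g\mapsto p(0)$ is thus well defined, with norm at most $2$, on a subspace of $\ell^\infty(\mathcal G)$. Its Hahn–Banach extension gives the weights. ∎

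### B Proof of Lemma 1

**Part 1: the tangent space.** By (3), $\delta=o(t^2)$. By (4) and (6), $s\in I$ implies $|\beta_s|\le Ct$, and $|\beta_s|\le ct$ implies $s\in I$. For $s\in I$,

$$\bar\xi_{s,0}-\bar\xi_{0,0}=\dot\eta_n\beta_s+O(t^{1+\gamma}).$$

Hence $\Gamma=\dot\eta_n\Sigma\dot\eta_n^*+O(t^\gamma)$ in operator norm, where $\Sigma=(|I|t^2)^{-1}\sum_{s\in I}\beta_s\beta_s^\top$.

Since $kt^r\to\infty$, Condition 1c and Chebyshev's inequality show that whp

$$|I|\le Ckt^r,\qquad \sum_{|\beta_s|\le ct}\beta_s\beta_s^\top\succeq c'kt^{r+2}\,\mathrm{Id}.$$

So $\dot\eta_n\Sigma\dot\eta_n^*$ has rank $r$, and its nonzero eigenvalues are bounded below. Let $\Pi_n$ be the projection onto the range of $\dot\eta_n$. Because $t^\gamma\ll1/\ell\ll1$, Weyl's inequality and the Davis–Kahan theorem give, whp,

$$\hat r=r,\qquad\|V^*V-\Pi_n\|\le Ct^\gamma,\qquad\|N\dot\eta_n\|\le Ct^\gamma. \tag{7}$$

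**Part 2: a chart.** Define $\Phi(\beta)=V\{\eta_n(\beta)-\bar\xi_{0,0}\}$. By (7), its derivative at zero has singular values bounded above and below. Its smoothness norm is bounded, and $|\Phi(0)|\le\delta$.

The inverse function theorem, in its Hölder or holomorphic form, therefore applies with uniform constants. It shows that $\Phi$ is bi-Lipschitz on a fixed ball around zero. It also shows that $F=\eta_n\circ\Phi^{-1}$ is defined on a fixed neighborhood of zero, where it has bounded Hölder norm or a bounded holomorphic extension. For $s\in I$ we have $\eta_n(\beta_s)=F\{\Phi(\beta_s)\}$.

Let $T(u)=\sum_jT_ju^j$ be the Taylor polynomial of $u\mapsto F(hu)$ at zero. Its degree is $\lceil\alpha\rceil-1$ in the Hölder case and $L$ in the analytic case. The remainder on $[-1,1]^r$ is at most $Ch^\alpha$ or $C(Ch)^{L+1}$, respectively. In both cases,

$$\|T_j\|\le C(Ch)^{|j|},\qquad\sup_{[-1,1]^r}\|F(hu)-T(u)\|\le n^{-1/2-c}. \tag{8}$$

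**Part 3: the cells.** Partition a fixed neighborhood of zero into cubes of side $c_0b$, with $c_0$ a small constant. There are $O(K)$ cubes. Each has expected count at least $ckb^r\ge c\ell^4$. By Chernoff's bound, whp every cube contains at least $c'kb^r$ of the $\beta_s$.

For $g\in\mathcal G$, the point $\Phi^{-1}(hg)$ has norm $O(h)=o(t)$. If $c_0$ is small enough, (6) shows that every source in the cube containing this point belongs to $I_g$. Since $mk/K\ge n$,

$$m|I_g|\ge cmkb^r\ge cn\ell^4\quad\text{for all }g. \tag{9}$$

For $s\in I_g$, (6) and $\delta/h=o(1/J)$ give $|u_{s,l}-g|_\infty\le2/J$ for all $l$. Since $J/L\to\infty$, Lemma S1 shows that whp (2) is feasible and $\sum_g|\lambda_g|\le2$.

**Part 4: the error of the weighted mean.** Applying (2) to each coordinate of $T$ gives $\sum_g\lambda_g\Lambda_gT=F(0)$. Thus

$$\|\hat\eta-F(0)\|\le2\max_g\Big\|\frac1{|I_g|}\sum_{s\in I_g}U_s\Big\|,\qquad U_s=\frac1L\sum_{l=1}^L\bar\xi_{s,l}-\tilde T(u_{s,1},\dots,u_{s,L}). \tag{10}$$

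This bound does not require the weights to be independent of the $U_s$.

Let $\mathcal D$ be the $\sigma$-field generated by all $(\beta_s,\nu_s)$, the fits, and all blocks numbered $0$. The cells, $V$ and $T$ are $\mathcal D$-measurable. Statements (7)–(9), and the part of (6) concerning $\bar e$ and the blocks numbered $0$, hold on a $\mathcal D$-measurable event of probability tending to one. We work on that event.

For $s\in I_g$, let $\bar u_s=E[u_{s,1}\mid\mathcal D]=\{\Phi(\beta_s)+Ve_s\}/h$. Both $\bar u_s$ and $\Phi(\beta_s)/h$ lie in $[-1,1]^r$. By unbiasedness of the polar form,

$$E[U_s\mid\mathcal D]=F\{\Phi(\beta_s)\}+e_s-T(\bar u_s).$$

By (8), $T$ is $Ch$-Lipschitz on $[-1,1]^r$, so this conditional mean has norm at most $n^{-1/2-c}+C\bar e$.

For the fluctuation, let $G_{s,l}$ be the linear part of the affine map

$$u\mapsto\tilde T(u_{s,1},\dots,u_{s,l-1},u,\bar u_s,\dots,\bar u_s).$$

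Telescoping gives

$$U_s-E[U_s\mid\mathcal D]=\sum_{l=1}^L\big(L^{-1}\mathrm{Id}-h^{-1}G_{s,l}V\big)\big(\bar\xi_{s,l}-E[\bar\xi_{s,l}\mid\mathcal D]\big).$$

In the polar form of a monomial of degree $q$, a fraction $q/L$ of the products involve the $l$th argument. So, whenever the earlier arguments lie in $[-1,1]^r$,

$$\|G_{s,l}\|\le\sum_j\|T_j\||j|/L\le Ch/L.$$

Replace $G_{s,l}$ by zero when they do not. On (6) this changes nothing.

Now reveal the observations source by source and block by block. The sum of the modified fluctuations over $I_g$ consists of at most $m|I_g|$ martingale differences, each bounded by $C/m$. By (5), the cell average exceeds $\ell(m|I_g|)^{-1/2}$ in norm with probability at most $2e^{-c\ell^2}$. By (3), there are only $e^{O(\ell)}$ cells. Combining this with (9) and (10), whp

$$\|\hat\eta-F(0)\|\le C(\ell^{-1}n^{-1/2}+\bar e).$$

**Part 5: comparison with the target.** We have $F(0)=\eta_n(\beta^*)$, where $\beta^*=\Phi^{-1}(0)$ and $|\beta^*|\le C|\Phi(0)|=O_p\{(\ell/n)^{1/2}\}$. By (3), (4) and (7),

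$$\|N\{F(0)-\eta_n(0)\}\|\le Ct^\gamma|\beta^*|+C|\beta^*|^{1+\gamma}=o_p(\ell^{-1}n^{-1/2}).$$

Therefore

$$\|N\{\hat\eta-\eta_n(0)\}\|=O_p(\ell^{-1}n^{-1/2}+\bar e), \tag{11}$$

which proves the lemma. ∎

### C Proofs of Lemma 2 and Theorem 3

*Proof of Lemma 2.* Norms and inner products of real functions are those of $L^2(Q)$. Let $\zeta=\rho(X)\{\varphi(Z)-\mu(X)\}$ and $Sv=\langle v,\zeta\rangle$. Then $E_Q[Sv\mid X]=0$, and

$$\langle Sv,f\rangle=\langle v,Af\rangle\quad\text{whenever }E_Q[f\mid X]=0. \tag{12}$$

The components of $\dot w$ and $\dot w^n$ have conditional mean zero, by the normalization in (1).

**Part 1: density.** Let $\mathcal T$ be the range of $\dot\eta$. By (12), $S(\mathcal T^\perp)\subset\mathcal R$. If $f\in\mathcal R$ is orthogonal to $S(\mathcal T^\perp)$, then $Af\in\mathcal T$. Injectivity of $A$ gives $f\in\operatorname{span}(\dot w)$, so $f=0$. Thus $S(\mathcal T^\perp)$ is dense in $\mathcal R$.

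**Part 2: the empirical criterion.** We claim that

$$\sup_{\|v\|\le\ell}\big|\hat{\mathcal L}(v)^{1/2}-\|D-Sv\|\big|\to_p0. \tag{13}$$

The pilot has size $o(n)$, so its laws under $Q_n$ and $Q$ differ by $o(1)$ in total variation. We may therefore assume that it is drawn from $Q$.

By 3b, $\xi_0-\zeta$ is within $o_p(1/\ell)$ of a constant in $L^2(Q)$, and $\hat D-D$ is $o_p(1)$. By Markov's inequality, the same holds in the pilot's empirical norm. Replacing $(\hat D,\xi_0)$ by $(D,\zeta)$ thus changes $\hat{\mathcal L}(v)^{1/2}$ by $o_p(1)$, uniformly over $\|v\|\le\ell$.

The empirical variance of $D$ is consistent. Since $\zeta$ is bounded, the empirical cross-covariance of $D$ and $\zeta$ and the empirical covariance operator of $\zeta$ have errors $O_p\{(\ell/n)^{1/2}\}$, in $\mathcal H$ and in Hilbert–Schmidt norm respectively. As $\ell^2(\ell/n)^{1/2}\to0$, (13) follows.

**Part 3: conclusion.** Comparing $\hat v$ with $0$ gives $\|\hat v\|^2\le\ell\hat{\mathcal L}(0)=O_p(\ell)$. For fixed $v\in\mathcal T^\perp$, (7) gives $Nv\to_pv$. Comparing $\hat v$ with $Nv$, and using (13) and Part 1, we obtain

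$$\|D-S\hat v\|^2\le\|D-R\|^2+o_p(1). \tag{14}$$

In particular $\|S\hat v\|=O_p(1)$. For each component $i$, (12) and $\hat v=N\hat v$ give

$$|\langle\dot w_i,S\hat v\rangle|\le\|\dot w_i-\dot w_i^n\|\,\|S\hat v\|+\|N\dot\eta_n\|\,\|\hat v\|=o_p(1),$$

where we used (3) and (7). The function $D^{\rm or}$ is a function of $X$ plus a linear combination of the $\dot w_i$. Hence $\langle D^{\rm or},S\hat v\rangle=o_p(1)$, and

$$\|D-S\hat v\|^2=\sigma^2_{\rm or}+\|R-S\hat v\|^2+o_p(1).$$

With (14), this gives $\|R-S\hat v\|\to_p0$. Then (13) gives $\hat\sigma^2\to_p\sigma_{\rm or}^2$. Finally, $\operatorname{var}_Q(\langle\hat v,\xi_0-\zeta\rangle)=o_p(1)$ by 3b. ∎

*Proof of Theorem 3.* Let $\mathbb P'$ be the empirical measure of block $1$ of the target. Since $\hat v=N\hat v$,

$$\langle\hat v,\bar\xi_{0,1}-\hat\eta\rangle=(\mathbb P'-Q_n)\langle\hat v,\xi_0\rangle+\langle\hat v,e_0\rangle+\langle\hat v,N\{\eta_n(0)-\hat\eta\}\rangle.$$

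The last two terms are $o_p(n^{-1/2})$ by Lemmas 1 and 2 and Condition 3a.

Block $1$ is independent of $\hat v$ and the fits, and $dQ_n/dQ\le2$. By Lemma 2 and the conditional Chebyshev inequality, the first term equals $(\mathbb P'-Q_n)R+o_p(n^{-1/2})$. We may replace $\mathbb P'$ by $\mathbb P_n$ because the pilot is a vanishing fraction of the sample.

The law $Q_n^{\otimes n}$ has bounded chi-squared divergence from $Q^{\otimes n}$, so it is contiguous to it. Condition 2 then gives $\hat\psi^{\mathcal A}-\psi(Q_n)=(\mathbb P_n-Q_n)D+o_p(n^{-1/2})$. Subtracting the correction proves the expansion. The remaining claims follow from Lindeberg's theorem and Lemma 2. ∎

### D Proof of Theorem 4

We may assume $\sigma_{\mathcal A}>0$. Choose a bounded mean-zero function $f$ and a constant $M$ such that $\kappa:=E_Q[Df]>0$ and

$$\frac{\kappa^2}{E_Q[f^2]+\pi^2/M^2}>\sigma^2.$$

This is possible by taking $f$ close to $D$ and $M$ large. Write $f_1=E_Q[f\mid X]$ and $f_2=f-f_1$. For a real function $a$ on $\mathcal B$ with $\theta:=a(0)\in[-M,M]$, define

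$$w_\beta^{n}=w_\beta+n^{-1/2}a(\beta)f_2,\qquad\frac{dQ_{n,\theta}}{dQ}=\Big(1+\frac{\theta f_1}{\sqrt n}\Big)\Big(1+\frac{\theta f_2}{\sqrt n}\Big). \tag{15}$$

If $\|a\|_*=o(\sqrt n)$, these are densities for large $n$, and they define a local perturbation. The next lemma hides $\theta$ from the auxiliary sources.

**Lemma S2** *(Invisible perturbations).* For $|\theta|\le M$ there are priors, measurable in $\theta$, on functions $a$ with $a(0)=\theta$ and $\|a\|_*=o(\sqrt n)$ uniformly. The resulting laws $\mathbb M_{n,\theta}$ of the auxiliary data satisfy $\sup_{\theta}\operatorname{TV}(\mathbb M_{n,\theta},\mathbb M_{n,0})\to0$.

*Proof.* Since $w$ is bounded below, for deterministic $a$ the Kullback–Leibler divergence from the unperturbed auxiliary data is at most

$$C\,\frac{km}{n}\,E[a(\beta_1)^2], \tag{16}$$

even if the $\beta_s$ are revealed. For each $n$ we use whichever construction below applies.

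In the Hölder case, let $\chi$ be a smooth cutoff with $\chi(0)=1$, supported in a small neighborhood of zero where $w$ and $p_{\mathcal B}$ are smooth. Put

$$h_0=n^{-1/(2\alpha)+\varepsilon'},\qquad\varepsilon'=\min\{\varepsilon/(4r),1/(4\alpha)\}.$$

Then $h_0\to0$ and $h_0^{-\alpha}=o(\sqrt n)$.

**Part 1: Hölder families and $K\le n^{r/(2\alpha)-\varepsilon}$.** Take $a(\beta)=\theta\chi(\beta/h_0)$. Then $\|a\|_*\le Ch_0^{-\alpha}$ and $Kh_0^r\to0$. If $K=k$, the probability that any $\beta_s$ lies in the support of $a$ is $O(Kh_0^r)$. If $K=km/n$, then (16) is $O(Kh_0^r)$, and Pinsker's inequality applies.

**Part 2: Hölder families and $m\le n^{1/\alpha-\varepsilon}$.** Let $\beta^{(1)}$ be the first coordinate of $\beta$, and take

$$a(\beta)=M\chi(\beta)\cos(\beta^{(1)}/h_0+\vartheta),\qquad\vartheta=\arccos(\theta/M).$$

Again $\|a\|_*\le Ch_0^{-\alpha}$. Define

$$p(z;\beta,\tau)=w_\beta(z)+n^{-1/2}M\chi(\beta)\cos(\tau)f_2(z),\qquad p_m(\beta,\tau)=\prod_{i=1}^mp(z_i;\beta,\tau).$$

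The latter is a density with respect to $\{\nu_s(dx)Q(dy\mid x)\}^{\otimes m}$. Let $\partial$ denote differentiation in $\beta^{(1)}$ at fixed $\tau$. We claim that, on the support of $\chi$,

$$\|\partial^jp_m\|_{L^1}\le C_jm^{j/2}\quad\text{for each }j\ge1. \tag{17}$$

By Leibniz's rule, $\partial^jp_m/p_m$ is a sum of products of factors $(\partial^qp/p)(z_i)$ with $q\ge1$. Under $p_m$, these factors are bounded, have mean zero, and are independent across $i$. Group the products by the set of observations they involve. There are at most $jm^j$ groups, each bounded by $C_j$, and distinct groups are orthogonal. The Cauchy–Schwarz inequality gives (17).

Let $\bar p_m(\beta)$ be the average of $p_m(\beta,\tau)$ over a period in $\tau$, and let $G_0=p_{\mathcal B}\,(p_m-\bar p_m)$. This function is smooth and vanishes outside the support of $\chi$. Let $G_j$ be the periodic, mean-zero antiderivative of $G_{j-1}$ in $\tau$. Integrating by parts $j$ times,

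$$\int G_0(\beta,\beta^{(1)}/h_0+\vartheta)\,d\beta=(-h_0)^j\int(\partial^jG_j)(\beta,\beta^{(1)}/h_0+\vartheta)\,d\beta.$$

By (17), the density of source $s$ is therefore within $C_j(h_0\sqrt m)^j$ in $L^1$ of $\int p_{\mathcal B}\,\bar p_m\,d\beta$. This last density does not depend on $\theta$. The total variation distance for all sources is thus at most $C_jk\,n^{-j\varepsilon/4}$. Since $k\le n^C$, it tends to zero for a large fixed $j$.

**Part 3: analytic families.** Rescale so that $\mathcal B\subset(-\pi,\pi)^r$. Let $q=\lfloor(\log n)/(4r\varrho)\rfloor$ and $d=(2q+1)^r$, so that $K/d\to0$. Let $\omega(\beta)\in\mathbb R^d$ list the real trigonometric basis with frequencies $|j|_\infty\le q$, scaled so that

$$\omega(\beta)^\top\omega(\beta')=d^{-1}\sum_{|j|_\infty\le q}e^{ij^\top(\beta-\beta')}.$$

For real $\beta$ we have $|\omega(\beta)|=1$, and the average of $\omega\omega^\top$ over the torus is $\mathrm{Id}/d$. On the polydisc of radius $\varrho$ we have $|\omega|\le e^{rq\varrho}\le n^{1/4}$.

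If $K=km/n$, take $a=\theta\,\omega(0)^\top\omega$. Then (16) is $O(K/d)$.

If $K=k$, take $a=\{\theta\omega(0)+\Xi\}^\top\omega$, where $\Xi$ has the law $\mathcal N\{0,\mathrm{Id}-\omega(0)\omega(0)^\top\}$ conditioned on $|\Xi|\le d$. Then $a(0)=\theta$ and $\|a\|_*\le Cdn^{1/4}=o(\sqrt n)$. It suffices to compare the laws of $\{\beta_s,a(\beta_s)\}_{s\in[k]}$. In doing so we may drop the conditioning on $|\Xi|\le d$, at a cost of at most $2/d$ in total variation.

Let $\mathcal V$ be the span of $\omega(\beta_1),\dots,\omega(\beta_k)$, and let $v$ be the projection of $\omega(0)$ onto $\mathcal V$. Given the $\beta_s$, the values $a(\beta_s)$ are determined by the projection of $\theta\omega(0)+\Xi$ onto $\mathcal V$. That projection is Gaussian on $\mathcal V$ with mean $\theta v$ and covariance $\mathrm{Id}-vv^\top$. When $|v|<1$, its divergence from the law at $\theta=0$ is

$$\frac{\theta^2|v|^2}{2(1-|v|^2)}.$$

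It remains to show that $|v|\to_p0$. Suppose first that $\mathcal V$ is generated by $k'$ independent uniform points on the torus. By translation invariance, the expected squared length of the projection of $\omega(\beta)$ onto $\mathcal V$ does not depend on $\beta$. Averaging over $\beta$ gives

$$E|v|^2=E[\dim\mathcal V]/d\le k'/d.$$

Since $p_{\mathcal B}$ is bounded, rejection sampling realizes $\beta_1,\dots,\beta_k$ as a subset of $k'$ such points, with probability at least $1-Ck/k'$. Enlarging $\mathcal V$ can only increase $|v|$. Taking $k'=\lceil\sqrt{kd}\rceil$ completes the proof. ∎

*Proof of Theorem 4.* Give $\theta$ the prior density $M^{-1}\cos^2\{\pi\theta/(2M)\}$ on $[-M,M]$, whose Fisher information is $\pi^2/M^2$. Given $\theta$, draw $a$ as in Lemma S2 and generate the data from (15).

Let $\hat\theta$ be $\sqrt n\{\tilde\psi_n-\psi(Q)\}/\kappa$, truncated to $[-M,M]$. By Condition 2, uniformly in $\theta$,

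$$\kappa^2(\hat\theta-\theta)^2\le\min\big[n\{\tilde\psi_n-\psi(Q_{n,\theta})\}^2,\ 4M^2\kappa^2\big]+o(1). \tag{18}$$

Given $\theta$, the target sample is independent of the auxiliary data. By Lemma S2, replacing $\mathbb M_{n,\theta}$ by $\mathbb M_{n,0}$ changes $E(\hat\theta-\theta)^2$ by $o(1)$. After this replacement only the target sample carries information on $\theta$. Its Fisher information converges uniformly to $E_Q[f^2]$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes quadratic risk from below by the reciprocal of the sum of the prior information and the average Fisher information. Hence

$$\liminf_nE(\hat\theta-\theta)^2\ge\{E_Q[f^2]+\pi^2/M^2\}^{-1}.$$

Set $M'=4M^2\kappa^2$. For each $n$, choose a function $a_n$ in the support of the prior whose truncated risk is at least the Bayes average. These functions define a local perturbation, and (18) gives the result. ∎

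### E Proof of Proposition 5

The variables $B_0,\dots,B_H$ are exchangeable, so $|B_0|>\max_{s\in[H]}|B_s|$ has probability at most $1/(H+1)$.

Each $\hat B_s$ uses at least $n\ell^4$ fresh observations. When $\|\hat v_s\|\le\ell$, its conditional variance is at most $(n\ell^2)^{-1}$. By Chebyshev's inequality,

$$\Pr(\|\hat v_s\|\le\ell,\ |\hat B_s-B_s|>\tau_n)\le\ell^{-3/2}.$$

Outside these $H+1$ events, acceptance implies $|B_0|\le2\tau_n$. This proves the first claim.

For the second, condition on $P_s$ for $s\in[H]$. By symmetry, Conditions 1–4 hold almost surely with $P_s$ as the target. Since $X$ is absent, $\bar e=0$. Lemma 2 and (11) give $\|\hat v_s\|=O_p(\ell^{1/2})$ and $B_s=O_p(\ell^{-1/2}n^{-1/2})=o_p(\tau_n)$. The variance bound above gives $\hat B_s-B_s=o_p(\tau_n)$. Dominated convergence and a union bound over $s\in[H]$ complete the proof. ∎
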